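# A Square-Root Threshold for Domain Generalization with Invertible Grouped Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grouped Layer of Wang et al. builds an encoder for each domain by choosing one of $b=2$ blocks in each of $n$ stages. We ask how many training domains determine the encoders of all $b^n$ combinations. We assume that blocks are invertible, that each domain's combination is known, and that the training encoders are known exactly. Then $n(b-1)+1$ chosen domains suffice, but uniformly random domains must number about $b^{n/2}$. For fixed $b$, including $b=2$, we prove this up to a polynomial factor in $n$. For fixed $n\ge3$ and $b\to\infty$, we prove a sharp threshold at

$$m^*=\sqrt{\frac{(n-2)^{n-2}}{(n-1)^{n-1}}}\;b^{n/2}.$$

Just below it, only $O(b^{n/2})$ encoders are determined in expectation. Just above it, all $b^n$ are determined with high probability. On an undetermined domain, no learner beats chance in the worst case over networks.

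**Table I.** Training domains needed to determine all encoders of an invertible network.

| Training domains | Regime | Number needed |
|---|---|---|
| Chosen | all $b,n\ge2$ | exactly $n(b-1)+1$ |
| Uniformly random | $b$ fixed, $n\to\infty$ | between orders $b^{n/2}n^{-9/2}$ and $b^{n/2}$ |
| Uniformly random | $n\ge3$ fixed, $b\to\infty$ | $(1+o(1))m^*$ |

## I. Introduction

Medical images pass through several stages, such as scanning, reconstruction and preprocessing, and hospitals make different choices at each. DIM-GCN [1] handles differences between hospitals with a domain-specific encoder. One of its implementations, the Grouped Layer, stacks $n$ groups of two blocks and assigns each domain a route through them. Thus $2n$ blocks serve up to $2^n$ domains.

In [1], a test hospital has no domain-specific encoder. The Grouped Layer suggests a way to supply one. If a route records a hospital's processing choices, a new hospital can reuse blocks that were trained in other combinations. This paper determines how far that improvement can go.

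The difficulty is that training constrains only the composition along a route. With $b=2$, every block has been used after $O(\log n)$ random domains. Yet exponentially many domains can still leave almost every other composition undetermined.

We make three contributions, all for invertible blocks and exactly known training encoders:

1. We characterize the domains that a training set determines. For all the others, we construct networks that agree in training and give opposite diagnoses.
2. For fixed $b$, we locate the required number of random domains at $b^{n/2}$, up to a polynomial factor.
3. For fixed $n\ge3$ and large $b$, we find the exact constant and prove that the transition is all-or-nothing.

## II. Related Work

**Compositional Generalization.** Routes through shared modules also appear in PathNet [2] and routing networks [3]. Guarantees for unseen combinations cover (i) additive energies [4], (ii) hypernetworks that combine modules linearly [5], and (iii) sequential tasks whose intermediate outputs are observed [6]. These settings need only polynomially many training combinations. For example, $\tilde O(b)$ random tasks suffice in [6]. We show that sequential composition with hidden intermediate outputs needs exponentially many.

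**Random Groups and Complexes.** Our characterization applies standard facts on subgroups of free groups [7], which are closely related to the inference of reversible automata [8]. The exponent $1/2$ is familiar from Gromov's density threshold for random groups [9], [10]. That problem concerns normal closures, and the refinement in [11] leaves a superpolynomial window. Random subgroups are studied in [12].

We borrow the ordering of words by multiplicity from [10] and the search for a witness of intermediate size from [13]. The closest sharp thresholds are those for triangulations in random complexes [14], [15], whose constants also come from counting witnesses. To our knowledge, the polynomial window and the sharp threshold below are new.

## III. Methodology

**Problem Setup & Notations.** Let $b,n\ge2$. We call the groups of blocks *stages*. A *network* assigns a bijection $g_{t,a}$ of a feature space to each stage $t\in[n]$ and letter $a\in[b]$. A domain is a *route* $w\in[b]^n$, with encoder

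$$g_w=g_{n,w_n}\circ\cdots\circ g_{1,w_1}.$$

The learner receives a nonempty set $S$ of routes and the entire map $g_u$ for each $u\in S$.

Fix $q\ge2$. We say that $S$ *identifies* $w$ if any two networks of diffeomorphisms of $\mathbb R^q$ with the same encoders on $S$ have the same encoder on $w$. Random routes are independent and uniform, and "w.h.p." means with probability tending to one.

Section III-A characterizes identification. Sections III-B and III-C treat random training sets. The proofs are in the appendices.

### A. Which Domains Are Identified

Let $X$ be the graph with vertices $0,\dots,n$ and $b$ parallel edges from $t-1$ to $t$. Routes are paths in $X$. We multiply paths from left to right and cancel backtracking. Put

$$H=\langle uv^{-1}:u,v\in S\rangle,\qquad \mathrm{cl}(S)=\{w\in[b]^n:w\in Hu\},$$

where the choice of $u\in S$ does not matter.

**Theorem 3.1.** *$S$ identifies $w$ if and only if $w\in\mathrm{cl}(S)$. More precisely:*

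*(a) If $w\in\mathrm{cl}(S)$, then $g_w$ is a fixed composition of training encoders and their inverses, on any feature space.*

*(b) Let the features $c$ be uniform on the unit ball of $\mathbb R^q$, with diagnosis $y=\operatorname{sign}c_1$ and image $x=g_w^{-1}(c)$. For each $S$, there are two smooth networks that agree on $S$ and, for every $w\notin\mathrm{cl}(S)$, give the same image distribution with opposite diagnoses.*

*(c) On a suitable finite feature space, there are a binary read-out and one random network with the following property. For every $S$, every $w\notin\mathrm{cl}(S)$ and every $x$, the read-out of $g_w(x)$ is a fair coin given the training encoders.*

**Remark 1.** By (b), unlabeled test images do not remove the ambiguity. By (c), a hard network can be drawn before the training routes, at the price of a very large feature space.

**Remark 2.** One route together with all its single-letter variants identifies every route (Lemma A.1). This uses $n(b-1)+1$ domains. Fewer cannot suffice: $H$ has $|S|-1$ generators and must equal $\pi_1(X,0)$, which has rank $n(b-1)$.

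### B. A Fixed Number of Blocks per Stage

**Theorem 3.2.** *Let $S$ consist of $m$ random routes.*

*(a) For all $b,n\ge2$, a fresh random route is identified with probability at most $16(m+1)\,n^{9/2}\,b^{1-n/2}$.*

*(b) If $b$ is fixed, $n\to\infty$ and $m/b^{n/2}\to\infty$, then w.h.p. every route is identified.*

### C. The Sharp Threshold

For $n\ge3$, put $\lambda_n=(n-2)^{n-2}/(n-1)^{n-1}$ and $m^*=\sqrt{\lambda_n}\,b^{n/2}$.

**Theorem 3.3.** *Fix $n\ge3$ and $0<\varepsilon<1$. Let $b\to\infty$, and let $S$ consist of $m$ random routes.*

*(a) If $m\le(1-\varepsilon)m^*$, the expected number of identified routes is $O(b^{n/2})$.*

*(b) If $m\ge(1+\varepsilon)m^*$, then w.h.p. all $b^n$ routes are identified.*

**Remark 3.** For three stages, $m^*=b^{3/2}/2$. For large $n$, $\lambda_n\sim1/(en)$. The abrupt transition comes from feedback. Relating two blocks of the first stage helps to relate blocks of the last stage, and conversely. The deductions form trees, and $\lambda_n$ is the radius of convergence of the series that counts them.

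## IV. Conclusion

With invertible blocks, a Grouped Layer determines all its encoders once it has seen about the square root of the number of routes at random. Choosing the training domains gives an exponential saving.

These results concern exact training encoders and worst-case networks. Restricted classes of blocks may need fewer domains, and we do not treat estimation error. For $b=2$, a factor $n^{9/2}$ remains between our bounds.

## Appendix A. Proof of Theorem 3.1

A network assigns a bijection to every path in $X$, and cancellation does not change that bijection. This proves (a).

For (b), let $V_t$ be the set of cosets $Hp$, where $p$ ranges over $[b]^t$. Each letter $a$ defines an injection $V_{t-1}\to V_t$ by $Hp\mapsto Hpa$. Number each $V_t$ within $[N]$, where $N=b^n$, giving the number 1 to $H\in V_0$ and to $Hu\in V_n$. Extend the injections to permutations $\sigma_{t,a}$ of $[N]$. Their compositions satisfy

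$$\sigma_w(1)=1\iff w\in\mathrm{cl}(S).\tag{1}$$

Choose disjoint closed balls $B_1,\dots,B_N$ of radius 2, with $B_1$ centered at the origin. Since $q\ge2$, the balls can be moved by translations into any permuted arrangement without colliding. Isotopy extension therefore gives a diffeomorphism $g_{t,a}$ that translates each $B_i$ onto $B_{\sigma_{t,a}(i)}$.

Let $\phi$ be a diffeomorphism supported in $B_1$ that rotates the unit ball by $\pi$ in the first two coordinates. Changing the first and last stages gives a second network with $g'_w=\phi\circ g_w\circ\phi^{-1}$.

If $w\in\mathrm{cl}(S)$, then $g_w$ fixes $B_1$ pointwise. It commutes with $\phi$, so $g'_w=g_w$. Otherwise $g_w^{-1}(B_1)$ is another ball, and $(g'_w)^{-1}=g_w^{-1}\circ\phi^{-1}$ on $B_1$. The rotation preserves the law of $c$ and reverses the diagnosis. This proves (b) and the equivalence.

For (c), use binary vectors with coordinates $(S,i)$, over all nonempty $S$ and all $i\in[N]$. Each block permutes the coordinates belonging to $S$ by the permutation constructed for $S$. Conjugate this network by the map that adds an independent fair bit $\xi_S$ to each coordinate $(S,1)$. The read-out is the parity of these coordinates. By (1), the encoders on $S$ do not depend on $\xi_S$, whereas changing $\xi_S$ flips the read-out for every $w\notin\mathrm{cl}(S)$. ∎

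Call stage $t$ *resolved* if $|V_t|=1$. Stage 0 is always resolved. If stage $n$ is resolved, every route is identified. Let $G_t$ be the graph on $[b]$ that joins the $t$-th letters of any two training routes that agree after stage $t$.

**Lemma A.1.** *If stage $t-1$ is resolved and $G_t$ is connected, then stage $t$ is resolved.*

*Proof.* For $p\in[b]^{t-1}$, the coset $Hpa$ depends only on $a$. Training routes $paz$ and $p'a'z$ give $Hpa=Hp'a'$. So the coset is constant along the edges of $G_t$. ∎

## Appendix B. Proof of Theorem 3.2

### 1) Chains

Let $u_1,\dots,u_m$ be the training routes and $u_0$ the fresh route. Let $T$ be the universal covering tree of $X$. A *line of index $i$* is a lift of $u_i$ to $T$, labeled by $i$. Distinct lines of the same index are disjoint, by uniqueness of lifts.

A *chain* is a sequence of distinct lines $\ell_1,\dots,\ell_r$, where $\ell_j$ has endpoints $p_{j-1},p_j$. The points $p_j$ must be distinct, except that $p_0=p_r$ is allowed, in which case the chain is *closed*. A chain is *tight* if $\ell_1$ meets $\ell_r$. Closed chains are tight. We use three facts.

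**(C1)** If $u_0$ is identified, some closed chain uses index 0. Indeed, $u_0$ is then an alternating product of training routes and their inverses. So the ends of a line of index 0 are joined by a sequence of training lines, and we take a shortest such sequence.

**(C2)** A tight chain with $r\ge3$ splits into two tight chains $\ell_1,\dots,\ell_j$ and $\ell_j,\dots,\ell_r$, where $1<j<r$. To see this, take a vertex $v\in\ell_1\cap\ell_r$. The median of $v,p_1,p_{r-1}$ in $T$ lies on $\ell_1$, on $\ell_r$, and on one of $\ell_2,\dots,\ell_{r-1}$.

**(C3)** A chain spells a word of $rn$ letters. Fix a free reduction of this word and pair the letters that cancel. Pairs do not cross, and all letters between the two members of a pair are paired among themselves. Paired letters traverse the same edge of $T$ in opposite directions, so their lines have different indices. The number of unpaired letters is the distance from $p_0$ to $p_r$. It is at most $2n$ for a tight chain and zero for a closed one.

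### 2) Proof of part (a)

Suppose $u_0$ is identified. Apply (C1), then repeatedly keep the longer part in (C2). We obtain either a closed chain with $r\le2n$ or a tight chain with $n<r\le2n$. In both cases there are at least $r(n/2-1)$ pairs of letters.

Since pairs do not cross, the stages at which two given lines are paired form an interval $I$. We call each nonempty such interval a *piece*. The pieces are the edges of a simple outerplanar graph on the $r$ lines. This graph is bipartite, because paired lines have opposite directions. By Euler's formula it has at most $3r/2$ edges.

Order the indices in the chain by their multiplicities $r_1\ge\dots\ge r_k$. Assign each piece to the one of its two lines whose index comes later. Put

$$\Lambda=\log_b(2n^3),\qquad \kappa=n/2-1-3\Lambda/2.$$

The *score* of a line is $\sum(|I|-\Lambda)$, summed over its assigned pieces. Let $\kappa_i$ be the largest score of a line with the $i$-th index. Then $\sum_i r_i\kappa_i\ge r\kappa$. With $r_{k+1}=0$, this reads

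$$\sum_{j=1}^k(r_j-r_{j+1})\sum_{i\le j}(\kappa_i-\kappa)\ge0.$$

Hence $\sum_{i\le j}\kappa_i\ge j\kappa$ for some $1\le j\le2n$.

Record the first $j$ indices. For each, record the pieces assigned to one best-scoring line, as intervals together with the earlier index they match. We take a union bound over these records.

Reveal the $j$ routes in order. The intervals recorded for one route are disjoint, and on each the route must copy an earlier route. A record with $h$ pieces and total score at least $j\kappa$ therefore holds with probability

$$b^{-\sum|I|}\le b^{-j\kappa}\,b^{-\Lambda h}.$$

There are at most $(m+1)^j$ choices of indices. Each index has at most $2n^3=b^\Lambda$ possible pieces, so summing the last factor over its sets of pieces gives at most $(1+b^{-\Lambda})^{b^\Lambda}\le e$.

The total probability is thus at most $\sum_{j\ge1}\theta^j$, where $\theta=e(m+1)b^{-\kappa}$. This is at most $2\theta$ when $\theta\le1/2$, and the bound $2\theta$ is trivial otherwise. Finally, $2e\cdot2^{3/2}<16$. ∎

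### 3) Proof of part (b)

A *batch* is a Poisson number of random routes, with mean $\eta b^{n/2}$.

**Lemma B.1.** *Partition the routes into cells by a rule that ignores the $t$-th letter. Let $\mu_z$ be the expected number of routes of a batch in cell $z$, and put $\Sigma=\sum_z\min(\mu_z^2,\mu_z)$. Pair up routes within each cell in order of arrival. With probability $1-O(1/\Sigma)$, there are at least $c_0\Sigma$ pairs, where $c_0>0$ is absolute. Given the pairing, their $t$-th letters are independent and uniform.*

*Proof.* The cell counts $N_z$ are independent Poisson variables. The mean of $\lfloor N_z/2\rfloor$ is $\Omega(\min(\mu_z^2,\mu_z))$, and its variance is $O(\min(\mu_z^2,\mu_z))$. Apply Chebyshev's inequality. The pairing never examines the $t$-th letters. ∎

Take the cells to be the suffixes after stage $t$. Except with probability $O(1/\Sigma_t)$, the graph $G_t$ then receives at least $c_0\Sigma_t$ independent uniform edges, where

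$$\Sigma_t=\min(\eta^2b^t,\ \eta b^{n/2}).\tag{2}$$

Use a batch of mean $m/2$. It has at most $m$ routes w.h.p., and $\eta\to\infty$. The probability that $G_t$ is disconnected is at most

$$O(1/\Sigma_t)+b^2e^{-c_0\Sigma_t/b^2}=O_b(1/\Sigma_t).$$

The sum over $t$ is $O_b(\eta^{-2}+n\eta^{-1}b^{-n/2})=o(1)$. Lemma A.1 finishes the proof. ∎

## Appendix C. Proof of Theorem 3.3

Constants in this appendix may depend on $n$ and $\varepsilon$.

### 1) Patterns

A *pattern* on a set of $k$ elements is a tuple of partitions $(\pi_1,\dots,\pi_n)$ of that set. Let $s$ be the total number of singleton classes. Let $\Delta$ be the sum of $|C|-2$ over all classes $C$ of size at least three.

Routes indexed by the elements *realize* the pattern if their $t$-th letters are constant on each class of $\pi_t$. For independent random routes, this has probability

$$b^{-\sum_t(k-|\pi_t|)}=b^{-nk/2+(s-\Delta)/2}.\tag{3}$$

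The *graph* $\Theta$ of a pattern is built from one directed path of length $n$ per element, by gluing the $t$-th edges within each class of $\pi_t$. It has $|\pi_1|$ sources and $|\pi_n|$ sinks. Its other vertices are the classes of the joins $\pi_t\vee\pi_{t+1}$. Its *cycle rank* is the number of edges, minus the number of vertices, plus the number of components.

A *forest pattern* has all classes of size two and cycle rank zero. A connected forest pattern is a *tree pattern*. Let $A_r$ count the isomorphism classes of tree patterns on $2r$ elements with one marked element. A marked tree pattern has no nontrivial automorphism, since fixing an element fixes all its partners.

**Lemma C.1.** *The series $P(x)=\sum_{r\ge1}A_rx^r$ satisfies $P=x(1+P)^{n-1}$ and has radius of convergence $\lambda_n$. There are at most $e\,k!\,\lambda_n^{-k/2}$ forest patterns on $[k]$.*

*Proof.* Consider an edge at stage $t$, with its two elements ordered. Let $L_t$ and $R_t$ count the possible subtrees attached at its left and right endpoints, with $x$ marking sources. Then $L_1=x$ and $R_n=1$.

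An interior vertex is an alternating cycle of the matchings $\pi_t$ and $\pi_{t+1}$, with $j\ge1$ pairs from each. One ordered pair determines an order and an orientation for all the others. Therefore

$$R_t=\sum_{j\ge1}L_t^{j-1}R_{t+1}^{j},\qquad L_{t+1}=\sum_{j\ge1}L_t^{j}R_{t+1}^{j-1}.$$

It follows that $L_tR_t=L_{t+1}R_{t+1}$, so all these products equal $L_1R_1=P$. It also follows that $L_{t+1}=L_t(1+P)$. Hence $P=L_n=x(1+P)^{n-1}$.

Lagrange inversion gives $A_r=\frac1r\binom{(n-1)r}{r-1}$. The radius of convergence is thus $\lambda_n$, and $P(\lambda_n)=1/(n-2)\le1$.

There are at most $(2r)!A_r$ tree patterns on $[2r]$. By the exponential formula, the exponential generating function of forest patterns at $\sqrt{\lambda_n}$ is at most $e^{P(\lambda_n)}\le e$. ∎

A chain may use an index many times. The next two lemmas control this repetition. Call a pattern *admissible* if $s\le2n$ and its cycle rank is at most $\Delta/2+2n$.

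**Lemma C.2.** *The indices of a tight chain realize an admissible pattern. If the chain is closed, this pattern has $s=0$.*

*Proof.* Let $\pi_t$ be generated by joining two indices whenever their lines have paired letters at stage $t$. The routes realize this pattern. By (C3), each singleton requires an unpaired letter, which gives both claims about $s$.

Next we bound the number of components. Join two lines when they contain paired letters. Suppose a component has no unpaired letter, and let $\ell_i,\ell_j$ be its first and last lines. Any line between them is either in the component or enclosed by one of its pairs. So the subword $\ell_i\cdots\ell_j$ cancels completely, and $p_{i-1}=p_j$. The chain is then closed, with $i=1$ and $j=r$.

Thus a closed chain has one component, and in any other tight chain each component contains an unpaired letter. In both cases $\Theta$ has at most $2n$ components.

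Finally, start from $k$ paths sharing one source and one sink. This graph has $k-2$ more edges than vertices, and the chain is a walk in it. Perform the cancellations in order, each time gluing the two edges involved. These edges already share a vertex. If they are distinct, gluing removes one edge and at most one vertex, so the excess of edges never increases.

The resulting graph is $\Theta$ with its sources merged and its sinks merged. Hence

$$|E(\Theta)|-|V(\Theta)|\le k-|\pi_1|-|\pi_n|\le\Delta/2.\qquad∎$$

**Lemma C.3.** *For $k\ge2$, the number of admissible patterns on $[k]$ with a given $\Delta$ is at most $k!\,\lambda_n^{-k/2}k^{D(\Delta+1)}$, where $D=D(n)$.*

*Proof.* Put $h=\Delta+1$. If $k$ is odd, add one element that is a singleton at every stage. At each stage, pair up the elements that lie in classes of size other than two. At most $3\Delta+3n$ element–stage positions are affected.

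The original pattern can be recovered from $k^{O(h)}$ possible records of these changes. The changes consist of $O(h)$ splits and merges of classes, each altering the cycle rank by $O(1)$. So the new pattern has cycle rank $\gamma=O(h)$. Also $\gamma=O(k)$, because there are $O(k)$ edges.

Now take a class $\{i,j\}\in\pi_t$ whose edge lies on a cycle, and add two elements $i',j'$:

- At stages up to and including $t$, add the class $\{i',j'\}$.
- At later stages, rename $i,j$ as $i',j'$ and add the class $\{i,j\}$.

This replaces the edge by two pendant paths, so it lowers the cycle rank by one. It can be undone given $(i,j,t)$.

After $\gamma$ such cuts we have a forest pattern on $k'\le k+1+2\gamma=O(k)$ elements. By Lemma C.1, the number of these is at most

$$e\,k'!\,\lambda_n^{-k'/2}\le k!\,\lambda_n^{-k/2}k^{O(h)}.$$

The value of $\gamma$ and the records of the cuts contribute another factor $k^{O(h)}$. ∎

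### 2) Proof of part (a)

By monotonicity, take $m=\lfloor(1-\varepsilon)m^*\rfloor$. Put

$$\rho=\frac{(m+1)^2}{\lambda_nb^n}\to(1-\varepsilon)^2,\qquad K=\lceil\ln^2b\rceil.$$

Let $2\le k\le2K$. By (3) and Lemmas C.2 and C.3, the expected number of $k$-subsets of $\{0,\dots,m\}$ that are the index set of a tight chain is at most

$$\rho^{k/2}\,k^D\,b^n\sum_{\Delta\ge0}\big(k^D/\sqrt b\big)^{\Delta}\le2\rho^{k/2}k^Db^n\tag{4}$$

for large $b$. For closed chains $s=0$, so the factor $b^n$ can be omitted.

Suppose $u_0$ is identified, and take the closed chain from (C1). If it has more than $2K$ indices, apply (C2) repeatedly, keeping the part with more indices. This yields a tight chain with between $K$ and $2K$ indices. By (4), that event has probability $o(b^{-n})$.

Otherwise, index 0 belongs to a closed chain with at most $2K$ indices. By symmetry among the indices, this has probability at most

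$$\sum_{k\ge2}\frac{k}{m+1}\cdot2\rho^{k/2}k^D=O(b^{-n/2}).$$

Multiplying by $b^n$ proves (a). ∎

### 3) Proof of part (b)

Call first-stage letters $a,a'$ *equivalent* if $a(a')^{-1}\in H$. Call last-stage letters $z,z'$ equivalent if $z^{-1}z'\in H'$, where $H'=\langle u^{-1}v:u,v\in S\rangle$. Note that $H'=u^{-1}Hv$ for all $u,v\in S$. At either end, put

$$\chi=\frac1b\sum_C|C|^2,$$

summed over the equivalence classes $C$.

**Step 1: $\chi$ exceeds any constant.** Use the first $m_0=\lceil(1+\varepsilon/2)m^*\rceil$ routes, and put $\lambda=(1+\varepsilon/2)^2\lambda_n$. Fix $r$ and one representative of each marked tree pattern on $2r$ elements. Its *roots* are the marked element $i$ and its partner $j$ in $\pi_1$, in that order.

Split $\{i,j\}\in\pi_1$ into two singletons. This removes one pair from an alternating cycle of $\pi_1$ and $\pi_2$, so the elements remain connected through partners. The graph is still a tree, with one pendant edge replaced by two. A *witness* is one of these split patterns together with an injection of its elements into $[m_0]$ that realizes it.

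The first letters $a,a'$ of the roots of a witness are equivalent. Indeed, start at $i$ and follow partners alternately in $\pi_n$ and $\pi_1$ until $j$ is reached. The corresponding alternating product of routes lies in $H$. It traces a walk in the tree between the sources of the two roots, so it reduces to $a(a')^{-1}$.

Let $Z$ be the number of witnesses. By (3),

$$\mathbb EZ=(1+o(1))A_r\lambda^rb.$$

Two witnesses together realize the pattern obtained by joining their partitions on the union of their indices. There are boundedly many types of overlap, and by (3) each has expected count $O(b^{(s-\Delta)/2})$. We apply this twice.

*Concentration.* Suppose the witnesses share an index. Only roots can be singletons, so $s\le4$. If $s=4$, no root is shared. If also $\Delta=0$, each shared index has the same partners in both witnesses. By connectedness every index is then shared, a contradiction. Hence $s-\Delta\le3$. Witnesses on disjoint indices occur independently, so $\operatorname{Var}Z=O(b^{3/2})$.

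*Distinctness.* Suppose two witnesses give the same ordered pair $(a,a')$. In the combined partition $\pi_1$, also join their first roots, and join their second roots. Now $s\le2$. If $s=2$ and $\Delta=0$, corresponding roots coincide and all shared indices have the same partners, so the witnesses are identical. The expected number of such pairs of distinct witnesses is therefore $O(\sqrt b)$.

It follows that w.h.p. there are at least $\frac12A_r\lambda^rb$ ordered pairs of equivalent letters. Since $\lambda>\lambda_n$, the sequence $A_r\lambda^r$ is unbounded. Thus $\chi$ at the first stage exceeds any prescribed constant w.h.p.

**Step 2: the first stage is resolved.** Put $\eta=\varepsilon\sqrt{\lambda_n}/8$. W.h.p. the remaining routes contain three independent batches of mean $\eta b^{n/2}$.

Condition on the routes used so far. Sort the first batch into cells by the class of the first letter and by letters $2,\dots,n-1$. Two routes $u=apz$ and $v=a'pz'$ in one cell satisfy

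$$z^{-1}z'=u^{-1}\big(a(a')^{-1}\big)v\in H',$$

so their last letters become equivalent.

A cell of class $C$ has mean $\mu=\eta|C|b^{1-n/2}$, which is at most $\eta\sqrt\chi$ because $n\ge3$. The squares of the means sum to $\eta^2\chi b$. Whenever $\eta\sqrt\chi\ge1$, Lemma B.1 therefore applies with

$$\Sigma\ge\eta\sqrt\chi\,b.\tag{5}$$

By Step 1 we may assume $\eta\sqrt\chi\ge\max(1,1/c_0)$. So w.h.p. at least $b$ independent uniform pairs of last letters become equivalent.

We now use two facts of Erdős and Rényi [16] about independent uniform edges on $b$ vertices. With $b$ edges, w.h.p. some component has at least $b/2$ vertices. With $\omega(b\log b)$ edges, the graph is connected w.h.p.

The first fact gives $\chi\ge b/4$ at the last stage. Apply (5) to the second batch with the two ends exchanged. This gives $\Omega(b^{3/2})$ uniform equivalent pairs of first letters. By the second fact, stage 1 is resolved w.h.p.

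**Step 3: all stages are resolved.** For the third batch, (2) gives $\Sigma_t=\Omega(b^{3/2})$ for every $t\ge2$. Hence $G_2,\dots,G_n$ are all connected w.h.p. By Lemma A.1, every route is identified. ∎
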